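# Inertial viscosity proximal gradient methods with nonsummable scaling and relative errors: a sharp convergence criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Duan, Zhang and Bu proved that an inertial viscosity proximal gradient method for composite convex minimization converges strongly if its errors, scaling deviations and inertial terms are summable. We prove a theorem that contains theirs and allows nonsummable relative errors and prescribed inertia bounded away from one, under a compatibility condition on the step sizes. Let $\alpha_n\to0$ be the viscosity weights, with $\sum\alpha_n=\infty$, and let $\epsilon_n$ bound the relative error. If $\alpha_n$ satisfies a doubling condition and $\epsilon_n\le 1/2$ is nonincreasing, then strong convergence to the viscosity solution holds for all problems and all contractions if and only if $\epsilon_n\to0$ and
$$\sup_{m\le n}\sum_{k=m}^n\Big(\frac{\epsilon_k^2}{k}-\eta\alpha_k\Big)<\infty\quad\text{for every }\eta>0 .$$
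This gains a factor $n$ over the known square-summability criteria. For $\alpha_n=1/(n+1)$, it only requires $\epsilon_n\to0$. The criterion also governs scalings $D_n$ with $\|D_n-I\|\le\epsilon_n$, provided that the proximal step is scaled together with the gradient. Necessity already holds for quadratic functions on $\ell^2$ with diagonal scalings. Without viscosity, the exact condition on such $\epsilon_n$ for weak convergence is $\sum\epsilon_n^2/n<\infty$.

**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** Convex optimization; Viscosity approximation; Proximal operator; Variable metric; Relative error; Inertial method

## 1 Introduction

Let $H$ be a real Hilbert space. We consider the problem
$$\min_{x\in H}F(x):=f(x)+g(x),\tag{1.1}$$
where $f$ is convex and differentiable with an $L$-Lipschitz gradient, $L>0$, and $g$ is proper, convex and lower semicontinuous. Throughout, the solution set $S$ is assumed nonempty. For $\lambda>0$, it is the fixed point set of
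$$V_\lambda=\operatorname{prox}_{\lambda g}(I-\lambda\nabla f).$$
Let $h:H\to H$ be a $\rho$-contraction, $0\le\rho<1$. The viscosity method of Moudafi [13] seeks the unique fixed point $x^*$ of $P_Sh$. Equivalently,
$$x^*\in S,\qquad \langle x^*-h(x^*),x-x^*\rangle\ge0\quad\forall x\in S.\tag{1.2}$$

In 2016, Jin, Censor and Jiang [9] analysed a projected gradient method with diagonal scaling, treating the scaling as a summable perturbation. Xu [19] carried this approach over to Hilbert spaces in 2017. In 2018, Guo and Cui [7] obtained strong convergence for a viscosity proximal gradient method with summable errors.

In 2020, Duan, Zhang and Bu [5] combined these ideas with inertia:
$$\begin{cases}y_n=x_n+\delta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nh(y_n)+(1-\alpha_n)\operatorname{prox}_{\lambda_ng}\big(y_n-\lambda_nD(y_n)\nabla f(y_n)+e(y_n)\big).\end{cases}\tag{1.3}$$
Put $\theta(y)=(I-D(y))\nabla f(y)$. Their main result [5, Theorem 3.1] gives $x_n\to x^*$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$, and
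$$\sum\|e(y_n)\|<\infty,\qquad\sum\|\theta(y_n)\|<\infty,\qquad\sum\delta_n\|x_n-x_{n-1}\|<\infty .\tag{1.4}$$

Scaling is more naturally viewed as a *relative* error, that is, an error at most $\epsilon_n$ times the length of the step. For the proximal point algorithm, Rockafellar [14] used relative errors with $\sum\epsilon_n<\infty$. In 2001, Han and He [8] weakened this to $\sum\epsilon_n^2<\infty$. In 2013, Tian and Wang [17] proved strong convergence of the Halpern-type version under either of the conditions
$$\sum\epsilon_n^2<\infty\qquad\text{or}\qquad\epsilon_n^2=o(\alpha_n).\tag{1.5}$$
These are the closest earlier criteria known to us. Hybrid methods [16] tolerate a fixed relative error, but they add a correction step.

For variable metric methods, convergence of the iterates on general convex problems is known when $\sum\|D_n-I\|<\infty$ (Bonettini and Prato [3]), or when the metrics are monotone up to summable factors (Combettes and Vũ [4]). Neither hypothesis allows nonsummable oscillation of the metric. Prescribed inertia bounded away from one is treated, without viscosity, in [10, 12]. Very recently, Shehu [15] and Li, He and Xiao [11] proved strong convergence with Nesterov momentum and a fixed anchor. They use a fixed metric, and the errors in [15] satisfy $\sum n\|e_n\|<\infty$.

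In this paper we determine how much relative error the viscosity method tolerates on (1.1). Firstly, we prove a strong convergence theorem which contains [5, Theorem 3.1] and relaxes all three conditions in (1.4). For regular viscosity weights, it replaces $\epsilon_n^2$ in (1.5) by $\epsilon_n^2/n$, provided $\epsilon_n\to0$. Secondly, we show that the resulting criterion is necessary for nonincreasing tolerances. Thirdly, we obtain the corresponding weak convergence theorem without viscosity, which includes alternated inertia. Finally, we give examples. One of them shows that the factor $n$ cannot be gained for general monotone operators.

The proof uses the classical energy "squared distance plus time multiplied by the objective gap" [2, 6] and the inertial weights of Attouch and Cabot [1]. The new point is that the dissipation of this energy can be spent on absorbing the relative error. We do not claim that our range of inertial parameters is new or optimal.

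## 2 Preliminaries

We write $t_+=\max\{t,0\}$. In this section, $\{\alpha_n\}$ is a sequence in $[0,1]$.

**Definition 2.1** A nonnegative sequence $\{b_n\}$ is said to be

(i) *small* if $b_n\le b_n'+\eta_n\alpha_n$, where $b_n',\eta_n\ge0$, $\sum b_n'<\infty$ and $\eta_n\to0$;

(ii) *dominated* if $\sup_{m\le n}\sum_{k=m}^n(b_k-\eta\alpha_k)<\infty$ for every $\eta>0$.

Both classes are closed under sums and positive multiples, and small sequences are dominated. If $\alpha_n\equiv0$, both notions mean summability.

The next lemma is a variant of a lemma of Xu [18].

**Lemma 2.2** *Let $\sum\alpha_n=\infty$ and $0<\mu\le1$. Let $\{b_n\}$ be dominated and $\{\xi_n\}$ small. If $s_n\ge0$ and*
$$s_{n+1}\le(1-\mu\alpha_n+b_n)s_n+\xi_n$$
*for all large $n$, then $s_n\to0$.*

*Proof* Put $a_{m,n}=\sum_{k=m}^n\alpha_k$. By domination, there is $B\ge1$ such that
$$\prod_{k=m}^n(1-\mu\alpha_k+b_k)\le Be^{-\mu a_{m,n}/2}\qquad(m\le n).$$
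Thus, for large $N$ and $n\ge N$,
$$s_{n+1}\le Be^{-\mu a_{N,n}/2}s_N+B\sum_{k=N}^n\xi_ke^{-\mu a_{k+1,n}/2}.$$
Moreover, $\sum_{k\le n}\alpha_ke^{-\mu a_{k+1,n}/2}\le e^{1/2}\int_0^\infty e^{-\mu t/2}\,dt\le4/\mu$. Writing $\xi_k\le\xi_k'+\eta_k\alpha_k$ as in Definition 2.1, we get
$$\limsup_n s_n\le B\Big(\sum_{k\ge N}\xi_k'+\frac4\mu\sup_{k\ge N}\eta_k\Big).$$
Let $N\to\infty$. □

**Lemma 2.3** (cf. [2]) *Let $\lambda>0$, $y\in H$ and $p=V_\lambda y$. For all $z\in\operatorname{dom}F$,*
$$2\lambda\big(F(p)-F(z)\big)\le\|y-z\|^2-\|p-z\|^2+(\lambda L-1)\|y-p\|^2.\tag{2.1}$$

*Proof* Convexity and the descent lemma give
$$f(p)\le f(z)+\langle\nabla f(y),p-z\rangle+\tfrac L2\|p-y\|^2 .$$
Since $(y-p)/\lambda-\nabla f(y)\in\partial g(p)$, we also have
$$g(p)\le g(z)+\langle (y-p)/\lambda-\nabla f(y),p-z\rangle .$$
Add these inequalities and expand $2\langle y-p,p-z\rangle$. □

**Lemma 2.4** *Suppose that $\min F=0$ and $\langle q,x\rangle\le0$ for all $x\in S$. Then*
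$$\sup_{p\in\operatorname{dom}F}\frac{(\langle q,p\rangle-KF(p))_+}{1+\|p\|^2}\to0\qquad(K\to\infty).$$

*Proof* Otherwise there are $\eta>0$, $K_j\to\infty$ and $p_j$ with $\langle q,p_j\rangle\ge K_jF(p_j)+\eta(1+\|p_j\|^2)$. Then $\{p_j\}$ is bounded and $F(p_j)\to0$. A weak cluster point $p$ lies in $S$ and satisfies $\langle q,p\rangle\ge\eta$, a contradiction. □

For a bounded self-adjoint operator $D$ with $\|D-I\|<1$, define the scaled proximal gradient step
$$V_\lambda^Dy=\arg\min_{v\in H}\Big\{g(v)+\langle\nabla f(y),v\rangle+\frac1{2\lambda}\langle D^{-1}(v-y),v-y\rangle\Big\}.$$
If $g=0$, then $V_\lambda^Dy=y-\lambda D\nabla f(y)$.

**Lemma 2.5** *If $\|D-I\|\le\epsilon\le1/2$, then $\|V_\lambda^Dy-V_\lambda y\|\le3\epsilon\|y-V_\lambda y\|$.*

*Proof* Put $u=V_\lambda^Dy$ and $p=V_\lambda y$. The optimality conditions and the monotonicity of $\partial g$ give $\langle D^{-1}(y-u)-(y-p),u-p\rangle\ge0$. Therefore
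$$\frac{\|u-p\|^2}{1+\epsilon}\le\langle D^{-1}(u-p),u-p\rangle\le\langle(D^{-1}-I)(y-p),u-p\rangle\le\frac{\epsilon}{1-\epsilon}\|y-p\|\,\|u-p\|.\qquad\square$$

## 3 Main results

### 3.1 Inertial proximal gradient algorithm with relative errors

Let $\alpha_n\in[0,1]$, $\lambda_n>0$ and $\delta_n,\epsilon_n,\sigma_n\ge0$.

**Algorithm 1**

1. Take $x_0,x_1\in H$ and put $n:=1$.
2. Form $y_n=x_n+\delta_n(x_n-x_{n-1})$.
3. Accept any point
$$x_{n+1}=\alpha_nh(y_n)+(1-\alpha_n)V_{\lambda_n}y_n+r_n\tag{3.1}$$
whose error satisfies
$$\|r_n\|\le\epsilon_n\big(\|y_n-V_{\lambda_n}y_n\|+\|x_n-x_{n-1}\|\big)+\sigma_n.\tag{3.2}$$
4. Increase $n$ by one and return to 2.

**Theorem 3.1** *Let $\{x_n\}$ be generated by Algorithm 1. Suppose that*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\delta=\limsup\delta_n$, $\underline\lambda=\liminf\lambda_n>0$ and $\bar\lambda=\limsup\lambda_n<\infty$ satisfy*
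$$\delta^2\,\bar\lambda/\underline\lambda+(1+\delta)^2(\bar\lambda L-1)_+<1;$$

(iii) *$\epsilon_n\to0$ and $\{\sigma_n\}$ is small;*

(iv) *there are numbers $\tau_n\ge1$ such that $\tau_{n+1}\le\tau_n+1$, $\tau_n\alpha_n\to0$, $\sup_n\tau_n\sigma_n<\infty$, and $\{\epsilon_n^2/\tau_n\}$ is dominated.*

*Then $\{x_n\}$ converges strongly to the solution $x^*$ of (1.2). Moreover,*
$$\tau_{n+1}\big(F(V_{\lambda_n}y_n)-\min F\big)\to0 .$$

For $\delta=0$, condition (ii) is the step size condition of [5]. For a constant step $\lambda\le1/L$, it allows arbitrary $\delta_n\ge0$ with $\limsup\delta_n<1$.

*Proof* After a translation, we may assume that $x^*=0$ and $\min F=0$. Then $q=h(0)$ satisfies $\langle q,x\rangle\le0$ on $S$. Change $\delta,\underline\lambda,\bar\lambda$ slightly, keeping the strict inequality in (ii), so that $\delta_n\le\delta$ and $\underline\lambda\le\lambda_n\le\bar\lambda$ for large $n$. Condition (ii) forces $\delta<1$ and $\bar\lambda L<2$.

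All estimates below are for large $n$. The letter $C$ denotes constants independent of $n$, and $\{\xi_n\}$ denotes small sequences. Both may change from line to line. Set
$$p_{n+1}=V_{\lambda_n}y_n,\qquad G_n=y_n-p_{n+1},\qquad d_n=x_n-x_{n-1},\qquad\phi_n=F(p_n),$$
$$w_n=x_{n+1}-p_{n+1}=\alpha_n\big(h(y_n)-p_{n+1}\big)+r_n,\qquad\pi_n^2=\|d_n\|^2+\|d_{n+1}\|^2+\|G_n\|^2 .$$
Then
$$y_n-p_n=\delta_nd_n+w_{n-1},\qquad p_{n+1}-p_n=d_{n+1}-w_n+w_{n-1},\qquad G_n=\delta_nd_n-d_{n+1}+w_n.\tag{3.3}$$
In particular, $\|w_n\|\le2\pi_n$. By (3.2), $\|r_n\|\le2\epsilon_n\pi_n+\sigma_n$.

Following [1], put $t_n=1+\delta_{n+1}+\delta_{n+1}\delta_{n+2}+\cdots$. Then $1\le t_n\le1/(1-\delta)$ and $t_n=1+\delta_{n+1}t_{n+1}$. Define
$$z_n=x_n+\delta_nt_nd_n,\qquad Z_n=1+\|z_n\|^2 .$$
Since $z_{n+1}=x_n+t_nd_{n+1}$, we have
$$z_{n+1}-z_n=t_n(w_n-G_n),\qquad\|z_n-y_n\|+\|z_n-p_{n+1}\|\le C\pi_n.\tag{3.4}$$

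*Step 1. A descent inequality.* Put $s=(\bar\lambda L-1)_+$. Lemma 2.3 with $z=p_n$ gives
$$2\bar\lambda(\phi_{n+1}-\phi_n)\le(\bar\lambda/\underline\lambda)\|y_n-p_n\|^2-\|p_{n+1}-p_n\|^2+s\|G_n\|^2 .$$
Insert (3.3) and use $\|\delta_nd_n-d_{n+1}\|^2\le(1+\delta)(\delta\|d_n\|^2+\|d_{n+1}\|^2)$. With $\omega_n=\|w_{n-1}\|+\|w_n\|$, we obtain
$$2\bar\lambda(\phi_{n+1}-\phi_n)\le Q\|d_n\|^2-P\|d_{n+1}\|^2+C\omega_n\big(\|d_n\|+\|d_{n+1}\|+\omega_n\big),$$
where
$$P=1-s(1+\delta),\qquad Q=\delta^2\bar\lambda/\underline\lambda+s\delta(1+\delta).$$
By (ii), $P>Q\ge0$. By Young's inequality, the last term is at most
$$\tfrac{P-Q}4\big(\|d_n\|^2+\|d_{n+1}\|^2\big)+C_1\big(\|w_{n-1}\|^2+\|w_n\|^2\big),$$
where $C_1>0$ depends only on $\delta,\underline\lambda,\bar\lambda,L$. Define
$$\psi_n=2\bar\lambda\phi_n+\tfrac{P+Q}2\|d_n\|^2+C_1\|w_{n-1}\|^2 .$$
Then
$$\psi_{n+1}-\psi_n\le-\tfrac{P-Q}4\big(\|d_n\|^2+\|d_{n+1}\|^2\big)+2C_1\|w_n\|^2 .$$
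By (3.3), $\|G_n\|^2\le3(\|d_n\|^2+\|d_{n+1}\|^2+\|w_n\|^2)$. Hence, for some $\kappa>0$,
$$\psi_{n+1}-\psi_n\le-2\kappa\pi_n^2+C\|w_n\|^2 .$$
By (3.4),
$$\|w_n\|\le C\alpha_n(1+\|z_n\|)+(C\alpha_n+2\epsilon_n)\pi_n+\sigma_n .$$
Since $\alpha_n\to0$ and $\epsilon_n\to0$, we conclude that
$$\psi_{n+1}-\psi_n\le-\kappa\pi_n^2+C(\alpha_n^2Z_n+\sigma_n^2).\tag{3.5}$$

*Step 2. A distance inequality.* From (3.4),
$$\|z_{n+1}\|^2\le\|z_n\|^2+2t_n\langle z_n,w_n-G_n\rangle+C\pi_n^2.\tag{3.6}$$
Lemma 2.3 with $z=0$, together with $\lambda_nL\le2$, gives $\langle G_n,y_n\rangle\ge\underline\lambda\phi_{n+1}$. Thus
$$-\langle z_n,G_n\rangle\le-\underline\lambda\phi_{n+1}+C\pi_n^2.\tag{3.7}$$
Since $h$ is a $\rho$-contraction, (3.4) also gives
$$\begin{aligned}\langle z_n,h(y_n)-p_{n+1}\rangle&\le\langle z_n,h(z_n)-z_n\rangle+C\pi_n\|z_n\|\\&\le-(1-\rho)\|z_n\|^2+\langle q,p_{n+1}\rangle+C\pi_n(1+\|z_n\|).\end{aligned}$$
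Apply Lemma 2.4 with $K=\underline\lambda/(2\alpha_n)$ whenever $\alpha_n>0$. It provides $\eta_n\to0$ such that
$$\alpha_n\langle q,p_{n+1}\rangle\le\tfrac12\underline\lambda\phi_{n+1}+\eta_n\alpha_n(1+\|p_{n+1}\|^2).$$
We also have
$$1+\|p_{n+1}\|^2\le2Z_n+C\pi_n^2,\qquad\alpha_n\pi_n(1+\|z_n\|)\le\pi_n^2+\alpha_n^2Z_n,$$
$$\langle z_n,r_n\rangle\le2\epsilon_n\pi_n\|z_n\|+\sigma_nZ_n .$$
Together, these estimates yield
$$\langle z_n,w_n\rangle\le-(1-\rho)\alpha_n\|z_n\|^2+\tfrac12\underline\lambda\phi_{n+1}+C\pi_n^2+2\epsilon_n\pi_n\|z_n\|+\xi_nZ_n.\tag{3.8}$$
Insert (3.7) and (3.8) in (3.6). Use $1\le t_n\le C$ and $\psi_{n+1}\le2\bar\lambda\phi_{n+1}+C\pi_n^2$. With $\gamma=\underline\lambda/(6\bar\lambda)$, we obtain a constant $C_2$ such that
$$\|z_{n+1}\|^2\le\big(1-(1-\rho)\alpha_n\big)\|z_n\|^2-3\gamma\psi_{n+1}+C_2\pi_n^2+C_2\epsilon_n\pi_n\|z_n\|+\xi_nZ_n.\tag{3.9}$$

*Step 3. Absorption of the relative error.* Fix any $K\ge4C_2/\kappa$ and set
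$$A_n=K+\gamma\tau_n,\qquad B_n=\big(1-(1-\rho)\alpha_n\big)A_n,\qquad E_n=\|z_n\|^2+A_n\psi_n .$$
By (iv), $\alpha_nA_n\to0$. Hence $A_n/2\le B_n\le A_n$ and $A_{n+1}-B_n\le2\gamma$. Multiplying (3.5) by $B_n$ therefore gives
$$A_{n+1}\psi_{n+1}\le B_n\psi_n+2\gamma\psi_{n+1}-\tfrac\kappa2A_n\pi_n^2+CA_n(\alpha_n^2Z_n+\sigma_n^2).\tag{3.10}$$
The sequences $\{A_n\alpha_n^2\}$ and $\{A_n\sigma_n^2\}$ are small, by (iii) and (iv). The choice of $K$ ensures that
$$C_2\pi_n^2+C_2\epsilon_n\pi_n\|z_n\|-\tfrac\kappa2A_n\pi_n^2\le C_2\epsilon_n\pi_n\|z_n\|-\tfrac\kappa4A_n\pi_n^2\le\frac{C_2^2\epsilon_n^2}{\kappa A_n}\|z_n\|^2 .$$
Add (3.9) and (3.10), and use $Z_n\le1+E_n$. We arrive at
$$E_{n+1}+\gamma\psi_{n+1}\le\Big(1-(1-\rho)\alpha_n+C\frac{\epsilon_n^2}{\tau_n}+\xi_n\Big)E_n+\xi_n.\tag{3.11}$$

*Step 4. Convergence.* By (iv) and Lemma 2.2, $E_n\to0$. Hence $z_n\to0$ and $\tau_n\psi_n\to0$. It follows that $d_n\to0$, that $x_n=z_n-\delta_nt_nd_n\to0$, and that $\tau_n\phi_n\to0$. □

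**Remark 3.2** Theorem 3.1 contains [5, Theorem 3.1]. Indeed, $\alpha_nh+(1-\alpha_n)V_{\lambda_n}$ is nonexpansive for $0<\lambda_n<2/L$. So (1.3) is an instance of Algorithm 1 with zero inertia, $\epsilon_n=0$, $\tau_n=1$ and
$$\sigma_n=\|y_n-x_n\|+\|e(y_n)\|+\lambda_n\|\theta(y_n)\| .$$
This sequence is summable under (1.4).

One can instead keep the inertia of (1.3) and assume (ii). Then the third condition in (1.4) is not needed. The first two may be replaced by the requirement that $\|e(y_n)\|+\lambda_n\|\theta(y_n)\|$ be bounded by the right-hand side of (3.2). Each condition in (1.5) implies (iv) with $\tau_n\equiv1$.

Larger weights $\tau_n$ are available when the viscosity weights are positive and satisfy the doubling condition
$$\alpha_k\le C_0\alpha_n\qquad\text{whenever }n/2\le k\le n,\tag{3.12}$$
for some constant $C_0$. This holds for every positive regularly varying sequence.

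**Corollary 3.3** *Assume (i)–(iii) of Theorem 3.1, (3.12), and $\sigma_n=O(\alpha_n+1/n)$. If $\{\epsilon_n^2/n\}$ is dominated, then Algorithm 1 converges strongly to $x^*$. The domination condition is automatic if $\liminf n\alpha_n>0$.*

*Proof* Put $\bar\epsilon_n=1/n+\sup_{k\ge n}\epsilon_k$, which decreases to $0$, and
$$\tau_n=1+\min\Big\{n,\ \min_{1\le k\le n}\big(n-k+\bar\epsilon_k/\alpha_k\big)\Big\}.$$
Then $\tau_{n+1}\le\tau_n+1$, $\tau_n\le n+1$ and $\tau_n\alpha_n\le\alpha_n+\bar\epsilon_n\to0$. In particular, $\{\tau_n\sigma_n\}$ is bounded. Considering $k<n/2$ and $k\ge n/2$ separately, we find $\tau_n\ge\min\{n/2,\bar\epsilon_n/(C_0\alpha_n)\}$. Thus
$$\epsilon_n^2/\tau_n\le2\epsilon_n^2/n+C_0\bar\epsilon_n\alpha_n ,$$
and (iv) holds. If $\liminf n\alpha_n>0$, then $\epsilon_n^2/n=o(\alpha_n)$. □

We now apply this to scaling. The operators $D_n$ below may depend on the iterates in any way.

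**Algorithm 2**

1. Take $x_0,x_1\in H$ and put $n:=1$.
2. Form $y_n=x_n+\delta_n(x_n-x_{n-1})$, and choose a self-adjoint $D_n$ with $\|D_n-I\|\le\epsilon_n\le1/2$.
3. Set $x_{n+1}=\alpha_nh(y_n)+(1-\alpha_n)V_{\lambda_n}^{D_n}y_n$.
4. Increase $n$ by one and return to 2.

For $g=0$, this is (1.3) with $e=0$ and $D_n$ in place of $D(y_n)$. For general $g$, the proximal step is scaled too. Example 4.3 explains why.

**Corollary 3.4** *Assume (i) and (ii) of Theorem 3.1, and (3.12). If $\epsilon_n\to0$ and $\{\epsilon_n^2/n\}$ is dominated, then Algorithm 2 converges strongly to $x^*$.*

*Proof* By Lemma 2.5, (3.2) holds with $3\epsilon_n$ in place of $\epsilon_n$ and with $\sigma_n=0$. Apply Corollary 3.3. □

### 3.2 Necessity of the criterion

We test the criterion on the iteration
$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)\big(x_n-D_n\nabla f(x_n)\big),\qquad\|D_n-I\|\le\epsilon_n,\tag{3.13}$$
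where $f(x)=\frac12\langle Mx,x\rangle$, $M$ is self-adjoint with $0\preceq M\preceq I$, and the $D_n$ are diagonal matrices. This is an instance of both algorithms, with $g=0$, $L=\lambda_n=1$ and $\delta_n=\sigma_n=0$.

**Proposition 3.5** *Let $\alpha_n\in[0,1]$ tend to zero, and let $\epsilon_n\in[0,1/2]$ be nonincreasing. Suppose that $\{\epsilon_n^2/n\}$ is not dominated. Then on $H=\ell^2$ there are $M$, diagonal matrices $D_n$, and a contraction $h(x)=\rho x+(1-\rho)v$, such that the sequence (3.13) started at $x_1=v$ is unbounded.*

*Proof* Choose $\eta\in(0,1]$ for which the supremum in Definition 2.1(ii) is infinite. Then every $\epsilon_n$ is positive. Put
$$c=\frac1{128},\qquad\rho=1-\frac{c^2\eta}2,\qquad\vartheta_n=(1-\rho)\alpha_n .$$

*Step 1. Dyadic blocks.* For $j\ge0$, let
$$I_j=\{n:2^j\le n<2^{j+1}\},\qquad\beta_j=\epsilon_{2^{j+1}},\qquad a_j=\sum_{n\in I_j}\alpha_n .$$
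We have $\sum_{n\in I_j}\epsilon_n^2/n\le\epsilon_{2^j}^2\le1/4$. An interval $[m,n]$ meets at most two blocks that it does not contain. If $I_i,\dots,I_l$ are the blocks that it contains, then
$$\sum_{k=m}^n\Big(\frac{\epsilon_k^2}k-\eta\alpha_k\Big)\le\frac34+\Delta(i,l),\qquad\Delta(i,l):=\sum_{j=i}^l(\beta_j^2-\eta a_j),$$
where an empty sum is zero. Hence $\Delta(i,l)$ is unbounded above. This remains true if we require $i$ to be so large that $\alpha_n\le1/2$ for $n\ge2^i$, because deleting the indices $j<i_0$ lowers $\Delta$ by at most $i_0/4$. Fix such a pair $i\le l$.

*Step 2. A finite-dimensional problem.* Take the space of real functions on the cube $\{-1,1\}^{\{i,\dots,l+1\}}$, with the $L^2$ inner product of the uniform probability measure. The coordinate functions $\chi_i,\dots,\chi_{l+1}$ are orthonormal. Multiplication operators are diagonal in the orthonormal basis of normalized point indicators. Set
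$$f(x)=\frac12\sum_{k=i}^{l+1}\mu_k\langle x,\chi_k\rangle^2,\qquad\mu_k=2^{-k-2}.$$
Let $\nu_i=1$. For $i\le j\le l$, define
$$\nu_{j+1}=(1-c^2\beta_j^2)\nu_j,\qquad v_j=c\beta_j\sqrt{\nu_j},$$
and put $v_{l+1}=\sqrt{\nu_{l+1}}$. Then $\sum_{k\ge j}v_k^2=\nu_j$, so $v=\sum_kv_k\chi_k$ is a unit vector.

For $i\le j\le l$, we use the classical imaginary Riesz product (see [20])
$$\varphi_j=\frac12\operatorname{Im}\prod_{k>j}\Big(1+\sqrt{-1}\,\frac{v_k}{\sqrt{\nu_j}}\,\chi_k\Big).$$
It depends only on the $\chi_k$ with $k>j$, and
$$|\varphi_j|\le\tfrac12e^{1/2}<1,\qquad\langle\varphi_j,\chi_k\rangle=\frac{v_k}{2\sqrt{\nu_j}}\quad(k>j).$$
For $n\in I_j$ with $i\le j\le l$, let $D_n$ be multiplication by $1-\beta_j\chi_j\varphi_j$. For all other $n$, let $D_n=I$. Then $\|D_n-I\|\le\epsilon_n$.

The mean of $\chi_j\varphi_j\chi_k\chi_{k'}$ vanishes unless one of $k,k'$ equals $j$ and the other exceeds $j$. In that case it is positive. Thus the numbers
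$$R_k(n)=\langle(I-D_n)\nabla f(x_n),\chi_k\rangle$$
are nonnegative whenever all coefficients $\langle x_n,\chi_k\rangle$ are nonnegative. Moreover, for $n\in I_j$ with $i\le j\le l$ and for $k>j$,
$$\frac{R_k(n)}{v_k}=\frac{\beta_j\mu_j\langle x_n,\chi_j\rangle}{2\sqrt{\nu_j}}=\frac c2\beta_j^2\mu_j\frac{\langle x_n,\chi_j\rangle}{v_j}.\tag{3.14}$$

*Step 3. Growth.* Start at $x_1=v$. By (3.13),
$$\langle x_{n+1},\chi_k\rangle=\big(1-\vartheta_n-(1-\alpha_n)\mu_k\big)\langle x_n,\chi_k\rangle+\vartheta_nv_k+(1-\alpha_n)R_k(n).$$
The first coefficient is at least $(1-\vartheta_n)(1-\mu_k)$. By induction, all $\langle x_n,\chi_k\rangle$ are nonnegative. Put
$$s_k(n)=\frac{\langle x_n,\chi_k\rangle}{v_k(1-\mu_k)^{n-1}} .$$
Then $s_k(1)=1$ and
$$s_k(n+1)\ge(1-\vartheta_n)s_k(n)+\vartheta_n+(1-\alpha_n)R_k(n)/v_k.\tag{3.15}$$
In particular, $s_k(n)\ge1$ for all $n$.

For $n\le2^{j+1}$, Bernoulli's inequality gives $(1-\mu_j)^{n-1}\ge1/2$. So (3.14) and (3.15) imply
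$$s_k(n+1)\ge(1-\vartheta_n)s_k(n)+\frac c8\beta_j^2\mu_js_j(n)\qquad(n\in I_j,\ i\le j\le l,\ k>j).\tag{3.16}$$
Let $m_j=\min_{k\ge j}s_k(2^j)$. By (3.15), for $n\in I_j$,
$$s_j(n)\ge m_j\prod_{2^j\le n'<n}(1-\vartheta_{n'}).$$
Iterating (3.16) over the $2^j$ indices of $I_j$, we obtain
$$m_{j+1}\ge m_j\Big(1+\frac{c\beta_j^2}{32}\Big)\prod_{n\in I_j}(1-\vartheta_n)\ge m_j\exp\big(2c^2\beta_j^2-c^2\eta a_j\big).$$
Here we used $1+t\ge e^{t/2}$ and $1-t\ge e^{-2t}$ for $0\le t\le1/2$, and $c/64=2c^2$. Similarly, $v_{l+1}\ge\exp(-c^2\sum_{j=i}^l\beta_j^2)$. Since $m_i\ge1$,
$$\|x_{2^{l+1}}\|\ge\langle x_{2^{l+1}},\chi_{l+1}\rangle\ge\tfrac12m_{l+1}v_{l+1}\ge\tfrac12e^{c^2\Delta(i,l)}.$$

*Step 4. A direct sum.* For each integer $p\ge1$, the preceding steps give a finite-dimensional problem, with the same $\rho$, such that $\|v^{(p)}\|=1$ and $\sup_n\|x_n^{(p)}\|\ge4^p$. Take the direct sums of the spaces, the Hessians and the diagonal matrices, and put $v=\bigoplus_p2^{-p}v^{(p)}$. By linearity, the iterates are $x_n=\bigoplus_p2^{-p}x_n^{(p)}$. They are unbounded. □

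**Theorem 3.6** *Let $\alpha_n\in(0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and (3.12). Let $\epsilon_n\in[0,1/2]$ be nonincreasing. The following are equivalent.*

(a) *$\epsilon_n\to0$ and $\{\epsilon_n^2/n\}$ is dominated.*

(b) *For every problem (1.1), every contraction $h$, and all $\lambda_n,\delta_n$ satisfying condition (ii) of Theorem 3.1, every sequence generated by Algorithm 1 with $\sigma_n=0$, or by Algorithm 2, converges strongly to $x^*$.*

(c) *Every sequence of the form (3.13), in $\mathbb R^2$ or $\ell^2$ and with an affine contraction $h$, converges strongly to $x^*$.*

*Proof* Corollaries 3.3 and 3.4 show that (a) implies (b), and (c) is a special case of (b). Assume (c). By Proposition 3.5, $\{\epsilon_n^2/n\}$ is dominated.

Suppose that $\epsilon_n\ge\epsilon>0$ for all $n$. In $\mathbb R^2$, take
$$a=\frac{(1,1)}{\sqrt2},\qquad b=\frac{(1,-1)}{\sqrt2},\qquad f(x)=\tfrac12\langle a,x\rangle^2,\qquad h\equiv a,\qquad D_n=\operatorname{diag}(1-\epsilon,1+\epsilon).$$
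Then $x^*=P_Sa=0$. The vector $D_na=a-\epsilon b$ is orthogonal to $b+\epsilon a$. Starting from $x_1=a$, we therefore get $\langle x_n,b+\epsilon a\rangle=\epsilon$ for every $n$. This contradicts (c). Hence $\epsilon_n\to0$. □

Theorem 3.6 concerns convergence for all problems at once. We do not determine the exact criterion in a fixed finite dimension, or for sequences that violate its regularity assumptions.

### 3.3 Alternated inertia and the method without viscosity

We now take $\alpha_n\equiv0$.

**Algorithm 3**

1. Take $x_0,x_1\in H$ and put $n:=1$.
2. Form $y_n=x_n+\delta_n(x_n-x_{n-1})$. Alternated inertia is the case $\delta_n=0$ for even $n$.
3. Accept any $x_{n+1}=V_{\lambda_n}y_n+r_n$ satisfying (3.2).
4. Increase $n$ by one and return to 2.

**Theorem 3.7** *Assume condition (ii) of Theorem 3.1, $\epsilon_n\to0$ and $\sum\sigma_n<\infty$. Suppose that there are $\tau_n\ge1$ with*
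$$\tau_{n+1}\le\tau_n+1,\qquad\sup_n\tau_n\sigma_n<\infty,\qquad\sum\epsilon_n^2/\tau_n<\infty .$$
*Then every sequence generated by Algorithm 3 converges weakly to a point of $S$.*

*In particular, one may take $\tau_n=n$ if $\sigma_n=O(1/n)$ and $\sum\epsilon_n^2/n<\infty$. In that case, $F(V_{\lambda_n}y_n)-\min F=o(1/n)$.*

*Conversely, if $\epsilon_n\in[0,1/2]$ is nonincreasing and $\sum\epsilon_n^2/n=\infty$, then some sequence (3.13) in $\ell^2$ with $\alpha_n\equiv0$ is unbounded.*

*Proof* Steps 1–3 of the proof of Theorem 3.1 do not use $\sum\alpha_n=\infty$. They apply with $\alpha_n\equiv0$ and $h\equiv u$, for any $u\in S$. The sequence $\{\psi_n\}$ does not depend on $u$, and all small sequences are now summable. By (3.11), for every sufficiently large $K$,
$$E_n(u)=\|z_n-u\|^2+A_n\psi_n$$
converges, and $\sum\psi_n<\infty$.

Thus $\{z_n\}$ is bounded, $z_n-x_n\to0$, $x_n-p_n\to0$ and $F(p_n)\to\min F$. Every weak cluster point of $\{z_n\}$ therefore lies in $S$. Let $u,u'$ be two such points, and use the same $K$ for both. Since $E_n(u)-E_n(u')$ converges, so does $\langle z_n,u-u'\rangle$. This forces $u=u'$, and weak convergence follows.

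If $\sigma_n=O(1/n)$, then (3.5) gives, for $n/2\le k\le n$,
$$\psi_n\le\psi_k+\frac Cn\sum_{j\ge n/2}\sigma_j .$$
Summing over $k$ yields $n\psi_n\le C\sum_{k\ge n/2}(\psi_k+\sigma_k)\to0$.

The converse is Proposition 3.5 with $\alpha_n\equiv0$. □

As in Remark 3.2, the choice $\tau_n\equiv1$ recovers [5, Theorem 3.3]. By Lemma 2.5, the variable metric method $x_{n+1}=V_{\lambda_n}^{D_n}y_n$ converges weakly under (ii) whenever $\|D_n-I\|\to0$ and $\sum\|D_n-I\|^2/n<\infty$. This weakens the summability condition of [3]. It complements [4], where monotone metrics may converge arbitrarily slowly.

## 4 Illustrations

The following examples are analytic. They show the scope of the hypotheses.

**Example 4.1** Let $H=\mathbb R^N$, $f(x)=\frac12\|Ax-b\|^2$ with $A\ne0$, and $g(x)=\|x\|_1$. For diagonal $D$, the step $V_\lambda^Dy$ soft-thresholds the $i$th coordinate of $y-\lambda DA^T(Ay-b)$ at level $\lambda D_{ii}$. Take
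$$\lambda_n=\frac1{\|A\|^2},\qquad\alpha_n=\frac1{n+1},\qquad\epsilon_n=\frac1{2\log\log(n+20)} .$$
Choose $\delta_n\in[0,0.99]$ and $(D_n)_{ii}\in[1-\epsilon_n,1+\epsilon_n]$ arbitrarily. By Corollary 3.4, Algorithm 2 converges to $x^*$ for every contraction $h$. For comparison, (1.5) requires $\epsilon_n=o(n^{-1/2})$ or $\sum\epsilon_n^2<\infty$.

**Example 4.2** Let $r>0$, and for large $n$ let $\alpha_n=1/(n\log n)$ and $\epsilon_n=(\log n)^{-r}$. Then
$$\epsilon_n^2/n=\alpha_n(\log n)^{1-2r}.$$
By Theorem 3.6, strong convergence holds for all problems and contractions exactly when $r>1/2$.

**Example 4.3** If $g\neq0$ and only the gradient is scaled, the resulting error need not be relative. Take $H=\mathbb R$, $f(x)=-x$, $g(x)=x$ and $h=0$, so that $x^*=0$. Let $\lambda_n=1$, $\delta_n=0$, $e=0$, $\alpha_n=1/(n+1)$ and $D_n=1+1/n$. Then (1.3) becomes
$$(n+1)x_{n+1}=nx_n+1,$$
so $x_n\to1\ne x^*$. Algorithm 2 converges to $0$ for these parameters.

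**Example 4.4** Corollary 3.3 fails if $V_\lambda$ is replaced by the resolvent of a general maximal monotone operator. On $\mathbb C$, let $J=(1+\mathrm i\omega)^{-1}$ with $\omega>0$. This is the resolvent of a skew operator, and $|x-Jx|=\omega|Jx|$. Take $h=0$, $\alpha_n=1/(n+1)$ and $\epsilon_n=n^{-1/4}$. The iteration
$$x_{n+1}=(1-\alpha_n)(1+\epsilon_n\omega)Jx_n$$
has relative error at most $\epsilon_n$. With $\omega=N^{-1/4}$ and $x_1=1/N$, we get
$$|x_{N+1}|\ge\frac{(1+N^{-1/2})^{N/2}}{N(N+1)}\to\infty\qquad(N\to\infty).$$
The direct sum over $N\ge1$ gives one bounded skew operator on $\ell^2$ and one starting point with unbounded iterates, although $\epsilon_n^2/n=o(\alpha_n)$. The gain over (1.5) therefore depends on the minimization structure of (1.1).
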